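# Exact Conditions for Relaxations of Nonlinear Programs to Inherit Second-Order Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Branch-and-bound methods bound a nonlinear program (NLP) on a box by relaxing its objective and constraints. This article determines when second-order pointwise convergence of the relaxed functions guarantees second-order convergence of the resulting bounds, uniformly over feasible boxes. The functions are assumed to have Lipschitz gradients. For a given objective, the guarantee holds exactly when the minimizers of the box subproblems have uniformly bounded Lagrange multipliers. It holds for all objectives exactly when Guignard's constraint qualification holds and the sign patterns of linearized feasible directions are stable. Both conditions are already necessary for one standard subtangent-based linear program. If the second condition fails at a point where the active gradients are linearly independent, then the order of that linear program drops to one for some linear objective. Second-order convergence can fail in every neighborhood of a nondegenerate global minimizer, even with convex envelopes. For analytic constraints, however, it holds near all local minimizers of almost every perturbed problem.

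**Keywords:** deterministic global optimization; convex relaxations; convergence order; Lagrange multipliers; error bounds

## 1. Introduction

In process design and operation, mixing balances, thermodynamic correlations and power-flow equations all enter optimization models as nonconvex constraints. Spatial branch-and-bound [1] solves such models globally by dividing the domain into boxes and minimizing a convex relaxation on each box. If the resulting bounds improve too slowly as the boxes shrink, then many boxes accumulate near the minimizers. This is the cluster effect [2,3], and second-order convergence of the bounds is the usual requirement for limiting it.

For individual functions, second-order pointwise convergence is well understood. It holds for αBB and McCormick relaxations under mild assumptions [4,5], and it passes to suitably chosen subtangents [6]. Constraints are harder, since a small error in a constraint can greatly enlarge the feasible part of a box.

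Cao, Song and Khan [7, Theorem 3] gave a sufficient condition for second-order convergence of a relaxed NLP over all feasible boxes. It requires linear independence, strict complementarity and a second-order condition at every minimizer of every box subproblem. Kannan and Barton [8] proved second-order convergence at Karush–Kuhn–Tucker (KKT) points and at Slater points, for boxes that contain the point in question. Their result does not decide whether this order persists on a neighborhood of a constrained minimizer, which is the region examined in their cluster analysis [9].

This article makes three contributions, all for functions with Lipschitz gradients on a box.

First, the hypotheses of [7, Theorem 3] are replaced by a condition that is necessary and sufficient for *every* second-order scheme of function relaxations to give second-order bounds. The condition is that the box subproblems have bounded multipliers at their minimizers (Theorem 1). Under the linear independence constraint qualification (LICQ), it reduces to the boundedness of certain ratios of determinants (Corollary 1).

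Second, the constraint systems that have this property for *every* objective are characterized by a first-order condition involving no constants (Theorem 2). Under LICQ, the worst order over all objectives and schemes is either two or one (Theorem 3).

Third, the neighborhood question is settled in the following sense. The answer is negative in general, even for convex envelopes near a nondegenerate minimizer (Example 3). It is positive for almost every perturbation of a problem with analytic constraints (Theorem 4). An ordinary error bound also suffices for second-order convergence on average over enlargements of a box (Theorem 5).

Section 2 collects definitions and established facts, and Section 3 proves the new results. Section 4 compares them with earlier work, and Section 5 gives examples.

## 2. Background

The Euclidean norm is $\|\cdot\|$, and $e_j$ is the $j$th unit vector. A *box* is a product of compact intervals, some of which may be single points. Its width $\operatorname{wid}W$ is the length of its longest edge.

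### 2.1. Relaxations of Nonlinear Programs

**Assumption 1.** The set $Z\subset\mathbb R^n$ is open, and $Q\subset Z$ is a box with nonempty interior. The functions $f,g_1,\dots,g_m:Z\to\mathbb R$ have locally Lipschitz gradients, and $S:=\{z\in Q:g(z)\le0\}$ is nonempty.

This assumption is in force throughout. Let $L>0$ be a Lipschitz constant on $Q$ for these functions and their gradients, and define the residual
$$r(z):=\max\{0,g_1(z),\dots,g_m(z)\}.$$
An equation $h=0$ is entered as the two components $h$ and $-h$. Let $E$ contain one index from each such pair, and let $E'$ contain their partners.

Let $F$ be the collection of boxes $W\subset Q$ that meet $S$. For $W\in F$, consider
$$v(W):=\min\{f(z):z\in W,\ g(z)\le0\}.\tag{1}$$

**Definition 1** (adapted from [5,7]). An *admissible scheme* assigns to each box $W\subset Q$ and each $\phi\in\{f,g_1,\dots,g_m\}$ a convex function $\underline\phi_W$ such that, for a fixed $\tau>0$,
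$$0\le\phi-\underline\phi_W\le\tau(\operatorname{wid}W)^2\quad\text{on }W.$$
Its lower bound is
$$\underline v(W):=\inf\{\underline f_W(z):z\in W,\ \underline g_{i,W}(z)\le0\ \text{for all }i\}.\tag{2}$$

Every $z$ that is feasible in (2) satisfies
$$r(z)\le\tau(\operatorname{wid}W)^2,\qquad \underline f_W(z)\ge f(z)-\tau(\operatorname{wid}W)^2.\tag{3}$$

**Definition 2.** A scheme *converges at second order near* $x\in S$ if there are a neighborhood $U$ of $x$ and a constant $\tau_v$ such that
$$v(W)-\underline v(W)\le\tau_v(\operatorname{wid}W)^2\qquad\text{for all }W\in F\text{ with }W\subset U.\tag{4}$$

The property studied in [7] is (4) on all of $F$. It holds if and only if the scheme converges at second order near every $x\in S$. Indeed, by compactness of $S$, finitely many neighborhoods handle all boxes in $F$ of width less than some $\delta>0$. The remaining boxes are handled by the following consequence of (3):
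$$v(W)-\underline v(W)\le L\sqrt n\operatorname{wid}W+\tau(\operatorname{wid}W)^2.\tag{5}$$
Each local characterization below thus gives a global one.

### 2.2. Subtangent-Based Schemes

Given an admissible scheme of Lipschitz relaxations, one may replace each relaxation by a maximum of finitely many subtangents, one of them taken at the midpoint of $W$. The result is again admissible [6], [7, Theorem 2], and (2) becomes a linear program (LP). All sufficient conditions below therefore apply to these LPs.

Necessary conditions must involve some relaxation error, since a convex problem may be left unrelaxed.

**Definition 3.** An admissible scheme is *slack* if there is $\theta>0$ such that $\underline g_{i,W}\le g_i-\theta(\operatorname{wid}W)^2$ on $W$, for every box $W$ and every $g_i$ that is not affine.

For example, let $W=[\underline w,\overline w]$ have midpoint $c$. The midpoint subtangent of the αBB relaxation of $\phi$ is
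$$z\mapsto\phi(c)+\langle\nabla\phi(c),z-c\rangle-\tfrac\alpha4\|\overline w-\underline w\|^2.\tag{6}$$
By Taylor's theorem, its error lies between $\frac14(\alpha-\frac L2)\|\overline w-\underline w\|^2$ and $\frac14(\alpha+\frac L2)\|\overline w-\underline w\|^2$. For $\alpha>L/2$, it therefore defines a slack scheme. The scheme remains slack if affine constraints are kept exactly.

### 2.3. Multipliers and Constraint Qualifications

For $y\in S$, let $I(y):=\{i:g_i(y)=0\}$. Write $T_A(y)$ for the tangent (contingent) cone of a set $A$ at $y$. For $x,y\in S$, define
$$C(x,y):=\{d\in T_Q(y):\langle\nabla g_i(x),d\rangle\le0\ \text{for all }i\in I(y)\}.$$
Thus $C(y,y)$ is the linearized feasible cone at $y$, and it contains $T_S(y)$. *Guignard's condition* holds at $y$ if $C(y,y)$ is the closed convex hull of $T_S(y)$.

Let $\Gamma$ list the functions $g_i$ with $i\in I(x)\setminus E'$, together with the bounds of $Q$ that are active at $x$, each written as an affine inequality "$\le0$". *LICQ* holds at $x$ if the components of $\Gamma$ have linearly independent gradients at $x$. The bounds of subboxes play no role in this definition.

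LICQ at $x$ implies Guignard's condition at all nearby points of $S$. By the inverse function theorem, it also gives a constant $M_0$ with the following property. For all $y$ near $x$ and all small $b$, there is $p$ with
$$\Gamma(p)=\Gamma(y)+b,\qquad\|p-y\|\le M_0\|b\|_\infty.\tag{7}$$

For $y\in S\cap W$, a *multiplier at* $(y,W)$ is a vector $\mu\ge0$, supported on $I(y)$, such that
$$\Big\langle\nabla f(y)+\sum_i\mu_i\nabla g_i(y),\,z-y\Big\rangle\ge0\qquad\text{for all }z\in W.\tag{8}$$
Let $\lambda(y,W)$ be the least $\ell_1$-norm of such a multiplier, or $+\infty$ if there is none.

## 3. New Convergence Results

### 3.1. Relaxations with a Given Objective

The first lemma is essentially the Lagrangian estimate behind the result of [8] at KKT points.

**Lemma 1.** *If $\lambda(y,W)\le\Lambda<\infty$, then for every $z\in W$,*
$$f(z)+\Lambda r(z)\ge f(y)-(1+\Lambda)\tfrac L2\|z-y\|^2.$$

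**Proof.** Take a multiplier with $\|\mu\|_1\le\Lambda$, and set $\ell:=f+\sum_i\mu_ig_i$. Then $\ell(y)=f(y)$ and $\ell(z)\le f(z)+\Lambda r(z)$. The gradient of $\ell$ has Lipschitz constant $(1+\Lambda)L$, so the claim follows from (8) and Taylor's theorem. □

**Lemma 2.** *Let $y\in S\cap W$ and $N\subset I(y)$. Let $\lambda_N$ be the least value of $\sum_{i\in N}\mu_i$ over multipliers at $(y,W)$, or $+\infty$ if there are none. For each $\rho<\lambda_N$, there is $d\in T_W(y)$ with*
$$\langle\nabla f(y),d\rangle<-\rho,\qquad\langle\nabla g_i(y),d\rangle\le\begin{cases}1,&i\in N,\\0,&i\in I(y)\setminus N.\end{cases}$$

**Proof.** Minimize $\langle\nabla f(y),d\rangle$ over $d\in T_W(y)$, subject to the displayed inequalities for the $g_i$. This LP is feasible, and its dual maximizes $-\sum_{i\in N}\mu_i$ over multipliers. Its value is therefore $-\lambda_N$. □

**Theorem 1.** *For $x\in S$, the following statements are equivalent.*

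- **(a)** *Every admissible scheme converges at second order near $x$.*
- **(b)** *Some slack scheme converges at second order near $x$.*
- **(c)** *There are a neighborhood $U$ of $x$ and $\Lambda<\infty$ such that $\lambda(y,W)\le\Lambda$ for every $W\in F$ in $U$ and every minimizer $y$ of (1).*

*Under (c), the estimate (4) holds with $\tau_v=(1+\Lambda)(\tau+nL/2)$. If Guignard's condition holds at all points of $S$ near $x$, then these statements are also equivalent to the following.*

- **(d)** *There are a neighborhood $U$ of $x$ and $\Lambda<\infty$ such that, for all $W\in F$ in $U$ and all $y\in S\cap W$, either $\lambda(y,W)\le\Lambda$ or $\lambda(y,W)=+\infty$.*

**Proof.** *(c) ⇒ (a).* Let $y$ minimize (1), let $z$ be feasible in (2), and put $w:=\operatorname{wid}W$. Lemma 1 and (3) give
$$\underline f_W(z)\ge f(y)-(1+\Lambda)(\tau+nL/2)w^2.$$
This step needs the multiplier bound at only one minimizer of each box.

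*(a) ⇒ (b).* The scheme (6) is slack.

*(b) ⇒ (c).* Let (4) hold on $U$, and let $y$ minimize (1) on $W\subset U$. If $W=\{y\}$, then $\lambda(y,W)=0$. Otherwise, put
$$W_t:=W\cap(y+[-t,t]^n),\qquad w_t:=\operatorname{wid}W_t.$$
For small $t>0$, we have $t\le w_t\le2t$ and $v(W_t)=f(y)$.

Let $N$ index the active constraints that are not affine, and suppose that $\lambda_N>\tau_v/\theta$. Choose $\rho<\lambda_N$ and $\theta'\in(0,\theta)$ with $\theta'\rho>\tau_v$. Take $d$ from Lemma 2, and set $z_t:=y+\theta'w_t^2d$. For small $t$, the point $z_t$ lies in $W_t$ and satisfies all inactive constraints and all affine constraints. For $i\in N$,
$$g_i(z_t)\le\theta'w_t^2+O(t^4)\le\theta w_t^2.$$
Since the scheme is slack, $z_t$ is feasible in (2) on $W_t$. Hence
$$v(W_t)-\underline v(W_t)\ge f(y)-f(z_t)\ge\theta'\rho\,w_t^2-O(t^4),$$
which contradicts (4). Thus some multiplier satisfies $\sum_{i\in N}\mu_i\le\tau_v/\theta$.

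It remains to bound the entries for affine constraints. The vector $-\nabla f(y)-\sum_{i\in N}\mu_i\nabla g_i(y)$ has norm at most $L(1+\tau_v/\theta)$. By (8), it is a nonnegative combination of gradients of active affine constraints and outward normals $\pm e_j$ of $W$ at $y$. By Carathéodory's theorem, a linearly independent subfamily suffices. Only finitely many such subfamilies exist, so the new coefficients are bounded independently of $(y,W)$. This proves (c).

*(c) ⇒ (d).* Let $W\subset U$ and $\rho<\lambda(y,W)<\infty$, and take $d$ from Lemma 2 with $N=I(y)$. Define $W_t$ as above, and let $y_t$ minimize (1) on $W_t$. For small $t$, the point $z_t:=y+t^{3/2}d$ lies in $W_t$. Applying Lemma 1 at $(y_t,W_t)$ and then at $(y,W)$ gives
$$f(z_t)+\Lambda r(z_t)\ge f(y_t)-O(t^2)\ge f(y)-O(t^2).$$
The left side is at most $f(y)+(\Lambda-\rho)t^{3/2}+O(t^3)$. Hence $\rho\le\Lambda$, and so $\lambda(y,W)\le\Lambda$.

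*(d) ⇒ (a), under Guignard's condition.* This step uses a quadratic penalty, in the manner of McShane [10]. Take $U$ open and so small that Guignard's condition holds on $S\cap U$. Fix $W\in F$ in $U$, and let $y_k$ minimize $f+k\operatorname{dist}(\cdot,W)^2$ over $S$. Since
$$f(y_k)+k\operatorname{dist}(y_k,W)^2\le v(W),$$
a subsequence converges to a minimizer $y$ of (1).

Let $W_k$ be the smallest box containing $W$ and $y_k$. Along the subsequence, $W_k\subset U$ eventually. The gradient $\nu_k$ of the penalty term at $y_k$ has a positive (negative) component only where $y_k$ lies above (below) the corresponding interval of $W$. Thus $\langle\nu_k,z-y_k\rangle\le0$ for all $z\in W_k$.

Guignard's condition and Farkas' lemma give $\mu\ge0$, supported on $I(y_k)$, with
$$\Big\langle\nabla f(y_k)+\nu_k+\sum_i\mu_i\nabla g_i(y_k),\,d\Big\rangle\ge0\qquad\text{for all }d\in T_Q(y_k).$$
Taking $d=z-y_k$ with $z\in W_k$ shows that $\mu$ is a multiplier at $(y_k,W_k)$. By (d), there is then such a multiplier $\mu^k$ with $\|\mu^k\|_1\le\Lambda$. Since $W\subset W_k$, any limit point of $(\mu^k)$ is a multiplier at $(y,W)$. The first step of the proof now gives (a). □

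Statement (d) involves only gradients and requires no knowledge of minimizers. Under LICQ it can be made explicit.

**Definition 4.** Let $y\in S$ and $E\subset I\subset I(y)\setminus E'$. Let $J\subset\{1,\dots,n\}$ be such that the matrix $(\partial_jg_i(y))_{i\in I,j\in J}$ is square and nonsingular. The solution $\mu\in\mathbb R^I$ of
$$\partial_jf(y)+\sum_{i\in I}\mu_i\,\partial_jg_i(y)=0,\qquad j\in J,\tag{9}$$
is a *basic multiplier at $y$* if $\mu_i>0$ for all $i\in I\setminus E$.

By Cramer's rule, the entries of a basic multiplier are ratios of minors of the Jacobian of $(f,g)$.

**Corollary 1.** *If LICQ holds at $x$, then the statements of Theorem 1 hold if and only if the basic multipliers at points of $S$ near $x$ form a bounded set.*

**Proof.** Suppose that this set is bounded, and let $\lambda(y,W)<\infty$ with $W$ near $x$. Then $-\nabla f(y)$ is a combination of active gradients and outward normals $\pm e_j$ of $W$, with nonnegative coefficients except on $E$. Apply Carathéodory's theorem modulo the span of the gradients indexed by $E$. We may then assume that the vectors used are linearly independent, include those gradients, and otherwise have positive coefficients.

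Let $I$ index the constraint gradients used. After the columns corresponding to the normals used are deleted, their Jacobian still has full row rank. A nonsingular square submatrix of it exhibits the coefficients as a basic multiplier. Moving any negative entries on $E$ to the partner indices gives a multiplier at $(y,W)$ of the same norm. This proves (d).

Conversely, assume (d), and let $\mu$ be basic at a point $y$ near $x$, with index sets $I$ and $J$. By (7), $y$ is a limit of points $p\in S\cap\operatorname{int}Q$ with $I(p)=I\cup E'$. The solutions $\mu(p)$ of (9) at $p$ converge to $\mu$, so they are eventually basic. Let $W$ be a small box centered at $p$ in which exactly the coordinates in $J$ vary. At $(p,W)$, condition (8) reduces to (9). Hence $\|\mu(p)\|_1=\lambda(p,W)\le\Lambda$, and so $\|\mu\|_1\le\Lambda$. □

For a single inequality with $x\in\operatorname{int}Q$ and $\nabla g(x)\ne0$, the criterion is simple. Each ratio $-\partial_jf/\partial_jg$ must be bounded above, where it is defined, on the surface $g=0$ near $x$.

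### 3.2. Relaxations with an Arbitrary Objective

For $d\in\mathbb R^n$, let
$$K(d):=\{d'\in\mathbb R^n:\ d'_j=0\text{ or }d'_jd_j>0,\ \text{for each }j\}.$$
This closed convex cone consists of the vectors that *conform* to $d$ in the sense of Rockafellar [11]. There are finitely many such cones. If $d\in T_Q(y)$, then $K(d)\subset T_Q(y)$.

**Definition 5.** The constraints are *sign-stable at* $x\in S$ if, for all $y\in S$ near $x$ and all nonzero $d\in C(x,y)$, the cone $C(y,y)$ contains a nonzero vector of $K(d)$.

Thus, a move allowed by the gradients at $x$ must have a conforming counterpart that is allowed by the gradients at $y$. The next lemma turns such linearized moves into actual feasible points. It is a special case of the viability theorems of Nagumo type [12], and a direct proof is included.

**Lemma 3.** *Let $y\in S$ and $K=K(d)$. Suppose that, for every $p\in S$ near $y$, the closed convex hull of $T_S(p)$ contains a nonzero vector of $K$. Then $y$ is not isolated in $S\cap(y+K)$.*

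**Proof.** Let $\sigma$ be the vector of signs of $d$, so that $\langle\sigma,d'\rangle=\|d'\|_1$ on $K$. Fix a small $t>0$. Let $p_k$ minimize
$$\psi_k(p):=k\operatorname{dist}(p-y,K)^2-\langle\sigma,p-y\rangle$$
over all $p\in S$ with $\|p-y\|\le t$.

The gradient of $\operatorname{dist}(\cdot,K)^2$ always lies in the polar cone of $K$. Hence $\langle\nabla\psi_k(p_k),d'\rangle<0$ for every nonzero $d'\in K$. If $\|p_k-y\|<t$, then $\langle\nabla\psi_k(p_k),\cdot\rangle$ would be nonnegative on $T_S(p_k)$ and on its closed convex hull, contrary to the hypothesis. So $\|p_k-y\|=t$.

Since $\psi_k(p_k)\le\psi_k(y)=0$, we have $\operatorname{dist}(p_k-y,K)\to0$. A limit point of $(p_k)$ therefore lies in $S\cap(y+K)$, at distance $t$ from $y$. □

**Theorem 2.** *For fixed constraints and $x\in S$, the following statements are equivalent.*

- **(a)** *For every objective satisfying Assumption 1, every admissible scheme converges at second order near $x$.*
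- **(b)** *For each of the $2n$ objectives $\pm z_j$, some slack scheme converges at second order near $x$.*
- **(c)** *There are a neighborhood $U$ of $x$ and $\kappa>0$ such that $\operatorname{dist}(z,S\cap W)\le\kappa\,r(z)$ for all $W\in F$ in $U$ and all $z\in W$.*
- **(d)** *Guignard's condition holds at all points of $S$ near $x$, and the constraints are sign-stable at $x$.*

**Proof.** The following construction is used twice. Given $W\in F$ and $z\in W\setminus S$, let $y$ be a point of $S\cap W$ nearest to $z$ in the $\ell_1$-norm. Let $B\subset W$ be the smallest box containing $y$ and $z$. Every other point of $B$ is strictly nearer to $z$, so
$$S\cap B=\{y\}.\tag{10}$$
Near $y$, the box $B$ coincides with $y+K(z-y)$.

*(a) ⇒ (b).* Use the scheme (6).

*(b) ⇒ (c).* Theorem 1(c) gives a neighborhood $U$ and a bound $\Lambda$ common to the $2n$ objectives. For $W\subset U$ and $z\in W\setminus S$, construct $y$ and $B$ as above. Choose $j$ with $|z_j-y_j|=\|z-y\|_\infty$, and take the objective $p\mapsto-\operatorname{sign}(z_j-y_j)\,p_j$. By (10), $y$ is its minimizer on $S\cap B$. Lemma 1 gives
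$$\|z-y\|_\infty\le\Lambda r(z)+(1+\Lambda)\tfrac{nL}2\|z-y\|_\infty^2.$$
If $U$ is small enough, then the last term is at most $\frac12\|z-y\|_\infty$, and (c) follows.

*(c) ⇒ (a).* Let $z$ be feasible in (2), and put $w:=\operatorname{wid}W$. By (3), some point of $S\cap W$ lies within $\kappa\tau w^2$ of $z$. Hence $v(W)\le\underline f_W(z)+(1+L\kappa)\tau w^2$.

*(c) ⇒ (d).* Take $U$ open, and let $y\in S\cap U$ and $0\ne d\in T_Q(y)$. Let $B_t$ be the smallest box containing $y$ and $y+td$. For small $t>0$, it belongs to $F$ and lies in $U$.

If $d\in C(y,y)$, then $r(y+td)=O(t^2)$. So (c) gives $d\in T_S(y)$, which proves Guignard's condition.

Now suppose that $d\in C(x,y)$ and $K(d)\cap C(y,y)=\{0\}$. Since $T_S(y)\subset C(y,y)$, we have $S\cap B_t=\{y\}$ for small $t$. Thus
$$t\|d\|\le\kappa\,r(y+td)\le\kappa L\|y-x\|\,t\|d\|+O(t^2).$$
This is impossible when $\kappa L\|y-x\|<1$, which proves sign stability.

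*(d) ⇒ (c).* Consider all pairs consisting of a nonempty index set $I$ and a cone $K=K(d)\neq\{0\}$ for which
$$\max_{i\in I}\langle\nabla g_i(x),d'\rangle>0\qquad\text{for all }d'\in K\setminus\{0\}.\tag{11}$$
There are finitely many such pairs. By compactness, there is $\gamma>0$ such that the maximum in (11) is at least $\gamma\|d'\|$ for all of them. Let $U$ be an open ball about $x$, of radius at most $\gamma/(2L)$, on which the conditions in (d) apply.

For $W\in F$ in $U$ and $z\in W\setminus S$, construct $y$ as above, and put $K:=K(z-y)\subset T_Q(y)$. We claim that $K\cap C(x,y)=\{0\}$. Suppose instead that this intersection contains some $d\ne0$. For $p\in S$ near $y$, we have $I(p)\subset I(y)$ and $T_Q(p)\supset T_Q(y)$, so $d\in C(x,p)$. Sign stability gives a nonzero vector of $K(d)\subset K$ in $C(p,p)$. By Guignard's condition, this vector lies in the closed convex hull of $T_S(p)$. Lemma 3 then contradicts (10).

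The claim shows that $(I(y),K)$ satisfies (11). By the mean value theorem,
$$r(z)\ge\max_{i\in I(y)}g_i(z)\ge\max_{i\in I(y)}\langle\nabla g_i(x),z-y\rangle-\tfrac\gamma2\|z-y\|\ge\tfrac\gamma2\|z-y\|.$$
This proves (c). □

**Corollary 2.** *Let $x\in S$.*

1. *If every submatrix of the Jacobian of $(g_i)_{i\in I(x)}$ has constant rank near $x$, then the statements of Theorem 2 hold.*
2. *Suppose that the constraints are $q$ equations $h=0$, that $x\in\operatorname{int}Q$, and that $Dh(x)$ has rank $q$. Then the statements of Theorem 2 hold if and only if every $q\times q$ minor of $Dh$ that vanishes at $x$ vanishes on $S$ near $x$.*

**Proof.** (1) The constraints and the bounds of $Q$ satisfy the constant rank constraint qualification at all points of $S$ near $x$. This implies $T_S(y)=C(y,y)$ at those points [13].

For sign stability, classify nonzero vectors $d$ by the signs of the $d_j$ and of $\langle\nabla g_i(x),d\rangle$ for $i\in I(x)$. There are finitely many classes. For $y$ near $x$, the class determines both $K(d)$ and membership in $C(x,y)$. It thus suffices to consider one fixed $d$ from each class.

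Let $J$ be the support of $d$, and let $I':=\{i\in I(x):\langle\nabla g_i(x),d\rangle=0\}$. Let $d(y)$ be the orthogonal projection of $d$ onto the space of vectors supported on $J$ and orthogonal to $\nabla g_i(y)$ for all $i\in I'$. Constant rank gives $d(y)\to d$ as $y\to x$. So, for $y$ near $x$, the vector $d(y)$ has the same signs as $d$, and $d\in C(x,y)$ implies $d(y)\in C(y,y)$.

(2) Guignard's condition follows from LICQ. If the condition on minors holds, then $Dh(y)$ and $Dh(x)$ have the same column bases for $y\in S$ near $x$. Every set of columns then has constant rank along $S$, and the preceding projection argument gives sign stability.

Conversely, suppose that the minor with columns $J$ vanishes at $x$. Then $\ker Dh(x)$ contains a nonzero vector supported on $J$. By sign stability, so does $\ker Dh(y)$ for all $y\in S$ near $x$. □

### 3.3. The Order When Sign Stability Fails

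By (5), the order of convergence is always at least one. Under LICQ, failure of sign stability leaves nothing better.

**Theorem 3.** *Suppose that LICQ holds at $x\in S$ and that the constraints are not sign-stable at $x$. Fix slack relaxations of the constraints. Then there are an objective $f(z)=\pm z_j$, a constant $c>0$, and boxes $W_k\in F$ shrinking to $x$, such that*
$$v(W_k)-\underline v(W_k)\ge c\operatorname{wid}W_k>0$$
*for every choice of underestimators of $f$.*

**Proof.** There are $y_k\to x$ in $S$ and nonzero $d_k\in C(x,y_k)$ with $K(d_k)\cap C(y_k,y_k)=\{0\}$. Passing to a subsequence, assume that $I(y_k)=I\subset I(x)$ and $K(d_k)=K$ are constant. Let $N\subset I$ index the constraints that are not affine. It is nonempty, since otherwise $d_k\in C(y_k,y_k)$. Define
$$D:=\{d\in K:\|d\|_1=1,\ \langle\nabla g_i,d\rangle\le0\text{ for }i\in I\setminus N\},$$
$$\omega(p):=\min_{d\in D}\max_{i\in N}\langle\nabla g_i(p),d\rangle.$$
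The compact set $D$ contains $d_k/\|d_k\|_1$, so $\omega(x)\le0$. On the other hand, $\varepsilon_k:=\omega(y_k)>0$. Since $\omega$ is $L$-Lipschitz on $Q$, we have $\varepsilon_k\to0$.

The next step moves away from all other constraints. Apply (7) at $y_k$, with $b_i=0$ for the components of $\Gamma$ that come from $I$, and $b_i=-\varepsilon_k/(2LM_0)$ for the others. For large $k$, this gives $p_k\in S$ with $I(p_k)=I$ and $\|p_k-y_k\|\le\varepsilon_k/(2L)$. Hence
$$\varepsilon_k/2\le\omega(p_k)\le3\varepsilon_k/2.$$
At $p_k$, the bounds of $Q$ and the constraints outside $I$ all have slack at least $\varepsilon_k/(2LM_0)$. So there is $\beta\in(0,1/(2L)]$, independent of $k$, such that they all hold on $p_k+[-w_k,w_k]^n$, where $w_k:=\beta\varepsilon_k$. Put
$$W_k:=p_k+(K\cap[-w_k,w_k]^n).$$
This is a box of width $w_k$.

Suppose that $p_k+d\in S\cap W_k$ with $d\ne0$. The affine constraints give $d/\|d\|_1\in D$. For some $i\in N$, it follows that
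$$g_i(p_k+d)\ge\tfrac12\varepsilon_k\|d\|_1-\tfrac L2w_k\|d\|_1>0,$$
which is a contradiction. Thus $S\cap W_k=\{p_k\}$.

Let $u_k\in D$ attain $\omega(p_k)$, and put $z_k:=p_k+\eta w_ku_k\in W_k$ with $\eta\in(0,1]$. This point satisfies every constraint outside $N$. For $i\in N$,
$$g_i(z_k)\le\Big(\frac{3\eta}{2\beta}+\frac{L\eta^2}2\Big)w_k^2\le\theta w_k^2,$$
provided that $\eta$ is small, independently of $k$. So $z_k$ is feasible in (2).

Some coordinate of $z_k-p_k$ has magnitude at least $\eta w_k/n$. Along a subsequence, this coordinate and its sign are fixed. The corresponding objective gives the claim with $c=\eta/n$. □

### 3.4. Generic Problems and Typical Boxes

Sign stability can fail somewhere on very simple feasible sets (Example 2). The next two results limit the extent of this failure. The first uses the perturbations of Spingarn and Rockafellar [14].

**Theorem 4.** *Suppose that $Z$ is connected and that $g$ is real-analytic. Consider*
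$$\min\ f(z)-\langle c,z\rangle\quad\text{s.t.}\quad g_i(z)=b_i\ \ (i\in E),\qquad g_i(z)\le b_i\ \ (i\notin E\cup E'),\qquad z\in[\underline q,\overline q].$$
*For Lebesgue-almost every $(c,b,\underline q,\overline q)$ with $\underline q<\overline q$ and $[\underline q,\overline q]\subset Z$, every admissible scheme for this problem converges at second order near each local minimizer.*

**Proof.** Let $\Sigma$ be the union of the zero sets of those minors of $Dg$ that do not vanish identically. By analyticity, $\Sigma$ is a null set. Outside $\Sigma$, every submatrix of $Dg$ has locally constant rank. By Corollary 2(1), it suffices to show that no local minimizer lies in $\Sigma$.

List all the constraint functions, including the bounds, as $G$, with right-hand sides $a$. By Sard's theorem, for almost every $a$ and every index set $I$, the vector $a_I$ is a regular value of $G_I$. LICQ then holds at all feasible points. A local minimizer $x$ with active set $I$ therefore satisfies $\Phi_I(x,\mu)=(c,a_I)$ for some $\mu$, where
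$$\Phi_I(z,\mu):=\Big(\nabla f(z)+\sum_{i\in I}\mu_i\nabla G_i(z),\ G_I(z)\Big).$$
This map is locally Lipschitz between spaces of equal dimension, so $\Phi_I(\Sigma\times\mathbb R^I)$ is null. Excluding these finitely many null sets proves the claim. □

The second result needs only an ordinary error bound. Such a bound follows, by [15] and compactness, if the Mangasarian–Fromovitz condition holds throughout $S$.

**Theorem 5.** *Suppose that $\operatorname{dist}(z,S)\le\kappa\,r(z)$ on $Q$. For each admissible scheme, there is a constant $M$ such that every $W\in F$ of width $w>0$ satisfies*
$$\frac1w\int_0^w\big(v(W^t)-\underline v(W^t)\big)\,dt\le Mw^2,\qquad\text{where }W^t:=Q\cap(W+[-t,t]^n).$$
*The integral is an upper integral if the integrand is not measurable.*

**Proof.** Put $\varphi(t):=v(W^t)$ and $\delta:=9\kappa\tau w^2$. For $t\le w$, the box $W^t$ has width at most $3w$. By (3), each point feasible in (2) on $W^t$ is within $\delta$ of a point of $S$, and that point belongs to $W^{t+\delta}$. Hence
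$$v(W^t)-\underline v(W^t)\le\varphi(t)-\varphi(t+\delta)+L\delta+9\tau w^2.$$
The function $\varphi$ is nonincreasing, and $\varphi(0)-\varphi(t)\le L\sqrt n\,(w+t)$. Therefore
$$\int_0^w\big(\varphi(t)-\varphi(t+\delta)\big)\,dt=\int_0^\delta\big(\varphi(t)-\varphi(t+w)\big)\,dt\le\delta L\sqrt n\,(2w+\delta).$$
Dividing by $w$ and using $\delta/w\le9\kappa\tau\operatorname{wid}Q$ proves the claim. □

## 4. Comparison with Established Convergence Results

The hypotheses of [7, Theorem 3] include LICQ at every minimizer of every box subproblem, with the bounds of that box counted as constraints. Read as stated, this requirement leaves no room for constraints that remove any point of $Q$.

**Proposition 1.** *Suppose that, for every $W\in F$ with nonempty interior and every minimizer $y$ of (1), the gradients of the active constraints and the active bounds of $W$ are linearly independent at $y$. Then $S=Q$.*

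**Proof.** Suppose that $z\in Q\setminus S$, and let $t>0$ be its distance to $S$ in the maximum norm. Let $y$ minimize (1) on $V:=Q\cap(z+[-t,t]^n)$. The segment from $z$ to $y$ is infeasible except at $y$, so some $g_i$ vanishes at $y$. Choose a box $W\subset V$ with nonempty interior that has $y$ as a vertex. Then $y$ minimizes (1) on $W$, with at least $n+1$ active constraints and bounds. Their gradients are linearly dependent. □

When $S=Q$, statement (c) of Theorem 2 is trivial. So, on a box $Q$, Theorem 2 contains [7, Theorem 3], and it also covers active inequalities and equations.

The estimate of Kannan and Barton [8] at a KKT point corresponds to Lemma 1 at one fixed point $y$. The sufficiency of (c) in Theorem 1 is the uniform version of their argument. The new content of that theorem is the converse, together with the reduction to the first-order tests in (d) and Corollary 1.

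Statement (c) of Theorem 2 is a form of R-regularity, or Robinson stability [16], in which the box is the parameter. For affine constraints, it follows from Hoffman's bound; see [17] for box-constrained Hoffman constants. For nonlinear parametric systems, R-regularity has been related to bounded multipliers of projection problems and derived from constant-rank-type conditions [18–20]. Theorem 1 and Corollary 2(1) are in the same spirit. Those results assume lower semicontinuity of the feasible-set mapping or convexity of the constraints, and neither is assumed here. To my knowledge, the characterization by sign stability and the dichotomy of Theorem 3 are new.

## 5. Examples

**Example 1** (degenerate constraints with second-order convergence). Consider the equation $z_1z_2=z_3$ on a box in the open positive orthant. All of its partial derivatives are nonzero. By Corollary 2(1), every admissible scheme converges at second order over all of $F$, for every objective. This remains true if the equation is repeated, although LICQ and the Mangasarian–Fromovitz condition then fail.

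Constant rank is not necessary. Take $g_1=z_1+z_2$ and $g_2=z_1+z_2+z_2^3$ on $[-1,1]^2$. The rank of the Jacobian changes at the origin, but the Mangasarian–Fromovitz condition holds, and hence so does Guignard's. If $y$ is near the origin and $I(y)\neq\emptyset$, then each nonzero $d\in C(0,y)$ has a negative component $d_j$, and $-e_j\in K(d)\cap C(y,y)$. So Theorem 2(d) holds at the origin.

**Example 2** (a ball). Let $Q=[-2,2]^n$ with $n\ge2$, let $g(z)=\|z\|^2-1$, and let $f(z)=\langle c,z\rangle$ with $c_j\ne0$. The ratio $-\partial_jf/\partial_jg=-c_j/(2z_j)$ is unbounded above near each point of the sphere with $z_j=0$. By Corollary 1, no slack scheme converges at second order near such a point. Theorem 5 nevertheless applies.

**Example 3** (failure near a nondegenerate minimizer). On $Q=[-1,1]^3$, let
$$f(z)=z_1+z_3+3(z_2^2+z_3^2),\qquad g(z)=-z_1-z_3-(z_2-z_3)^2.$$
On $S$, we have $f\ge f+g\ge z_2^2+z_3^2$, so the origin is the unique global minimizer. It satisfies LICQ, strict complementarity with multiplier $1$, and the second-order sufficient condition.

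Fix a small $t>0$. For small $s>0$, let $W$ be the cube of points
$$z=(-t-s^2-a,\ t+u,\ t-b),\qquad a,u,b\in[0,2s].$$
On this cube,
$$g=s^2+a+b-(u+b)^2,\qquad f=6t^2+6t(u-b)-a-b+O(s^2).$$
Feasibility forces $a+b\le15s^2$ and $u+b\ge s$. Hence $v(W)\ge6t^2+6ts-O(s^2)$.

On the edge $a=b=0$, the constraint equals $s^2$ at $u=0$ and $-3s^2$ at $u=2s$. So $W\in F$, and *every* convex underestimator of $g$ on $W$ is nonpositive at the point $u=s/2$ of this edge. There, $f=6t^2+3ts+O(s^2)$. It follows that
$$v(W)-\underline v(W)\ge3ts-O(s^2),\qquad\operatorname{wid}W=2s.$$
Since $t$ may be arbitrarily small, no scheme of convex underestimators has order greater than one on any neighborhood of the minimizer. This includes the convex envelopes of $f$ and $g$.

**Example 4** (an intermediate order without LICQ). On $Q=[-1,1]\times[0,1]$, let $g_1=z_1z_2$ and $g_2=z_1-z_2^2$. Then $S=\{z\in Q:z_1\le0\}$.

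Let $W\in F$ have width $w$, and let $z$ be feasible in (2) with $z_1>0$. Then $(0,z_2)\in S\cap W$, and (3) gives $z_1z_2\le\tau w^2$ and $z_1\le z_2^2+\tau w^2$. Considering the cases $z_2\ge w^{2/3}$ and $z_2<w^{2/3}$ shows that $z_1=O(w^{4/3})$. So every admissible scheme has gap $O(w^{4/3})$, for every objective.

Conversely, take $f=-z_1$, a slack scheme, and $W=[0,w]\times\{w^{2/3}\}$. The point of $W$ with $z_1=\min\{1,\theta\}w^{4/3}$ is feasible in (2), whereas $v(W)=0$. The worst order is thus exactly $4/3$, and LICQ cannot be dropped from Theorem 3.

## 6. Conclusions and Future Work

For NLPs with Lipschitz gradients, all second-order schemes of function relaxations give uniformly second-order bounds precisely when the box subproblems have bounded multipliers at their minimizers. This holds for every objective precisely when Guignard's condition and sign stability hold. A single subtangent-based LP already detects any failure. Nondegeneracy of a minimizer does not ensure second-order convergence nearby, but a generic perturbation does when the constraints are analytic.

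The necessary conditions here concern slack schemes. A tighter scheme may converge at second order when they fail, although Example 3 shows that this is not always possible. An exact criterion for convex envelopes remains to be found, as does the effect of range reduction on these conditions.
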